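\documentclass{article}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\p}{{\rm P}}
\newcommand{\np}{{\rm NP}}
\newcommand{\thetatwo}{\ensuremath{\Theta_2^p}}
\newcommand{\poly}{{\rm poly}}
\newcommand{\opt}{{\rm opt}}
\newcommand{\place}{{\rm place}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{example}[theorem]{Example}

\newenvironment{proofs}{\noindent{\bf Proof.}\hspace*{1em}}{\hfill$\Box$\par\smallskip}

\begin{document}
\sloppy

\title{How Much of a Young Ranking Is Easy?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fitzsimmons and Hemaspaandra showed that in Young elections with dichotomous preferences the winner is easy to find, although scores are hard to compute. We ask how far down the ranking this easiness reaches. For $m$ candidates, consider the problem of deciding whether a given candidate finishes in the top $k$, where $k<m$. Under the Exponential Time Hypothesis, there is no polynomial-time algorithm once $k=\omega(\log m/\log\log m)$, even with polylogarithmically many voters, and even if the candidate is promised to be either in the top $k$ or last. This bound is tight when the candidate trails the winner by polylogarithmically many approvals. Without that restriction we give a polynomial-time algorithm for $k=O(\sqrt{\log m/\log\log m})$, and we show that the remaining gap is a question about set multicover. For $m^\varepsilon\le k<m$ the problem is \thetatwo-complete. We also show that the usual reasons for an easy winner do not suffice for the next places. If every set of voters is only required to have a transitive strict majority relation, the problem is NP-complete for each fixed $k\ge2$. If every set of voters is only required to have a weak Condorcet winner, it is \thetatwo-complete for each fixed $k\ge3$.
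\end{abstract}

\section{Introduction}

An election system that assigns scores produces a whole ranking, and a prize committee or a hiring panel will often want the first several places of that ranking. In Young's system~\cite{you}, the score of a candidate is the largest number of voters among whom that candidate is a weak Condorcet winner. Fitzsimmons and Hemaspaandra~\cite{fh} discovered that for dichotomous preferences (approval ballots) the two ends of the Young ranking behave very differently. The winner problem is in~\p, while the score problem is \np-complete and the loser problem is \thetatwo-complete. So the ranking turns from easy to hard somewhere between the first place and the last. We study where this happens.

One might expect it to happen almost at once. The first two scores are easily read off from the approval counts, but third place can go to the candidate with the fewest approvals, whose score is the optimum of a covering problem with a constraint for every other candidate. Nevertheless, we show that the ranking can be built from the top down, using at each step only the constraints of the candidates already placed. This makes the question of whether a candidate finishes in the top $k$ fixed-parameter tractable in~$k$.

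Our main result bounds how far any algorithm can go. Under the Exponential Time Hypothesis (ETH), if $k=\omega(\log m/\log\log m)$ and $k<m$, then no polynomial-time algorithm can distinguish a candidate in the top $k$ from the unique loser among $m$ candidates. The hard elections have polylogarithmically many voters. For such elections, and more generally when the candidate is within polylogarithmically many approvals of the winner, we solve the problem in polynomial time for $k=O(\log m/\log\log m)$. There the threshold is exact. For unrestricted dichotomous elections our algorithm reaches only $k=O(\sqrt{\log m/\log\log m})$. We do not close this gap, but we give reductions in both directions between our problem and set multicover with about $k$ elements. We also show that the problem is \thetatwo-complete for $m^\varepsilon\le k<m$ and that, unless $\p=\np$, the best additive error with which the score of the candidate in place $k$ can be estimated in polynomial time is of order~$k$.

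Fitzsimmons and Hemaspaandra trace the easiness of the winner problem to the transitivity of the majority relation, and their proof needs only the existence of a weak Condorcet winner. For the next places these conditions are no longer interchangeable, as Table~\ref{tbl} shows. The middle row has an unusual feature. The second-highest score is easy to compute, and it is easy to find a candidate who has it, but it is \np-complete to decide whether a given candidate reaches it.

\begin{table}[ht]
\centering
\small
\begin{tabular}{l|c|c|c}
Elections & $k=1$ & $k=2$ & fixed $k\ge3$\\ \hline
dichotomous & \p & \p & \p\\
transitive, total orders & \p & \np-complete & \np-complete\\
weakly Condorcet, total orders & \p & \np-complete & \thetatwo-complete
\end{tabular}
\caption{Deciding whether a candidate is in the top $k$ of the Young ranking. The classes are defined in Section~\ref{sec:prelim}. The first column follows from the argument in~\cite{fh}.}
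\label{tbl}
\end{table}

The closest earlier work, besides~\cite{fh}, is that of Rothe, Spakowski, and Vogel~\cite{rsv} on Young elections with unrestricted total orders, and that of Faliszewski, Karpov, and Obraztsova~\cite{fko}, who show that Young scores remain hard for group-separable preferences. Top-$k$ problems have been studied for sequential scoring rules~\cite{bbp} and for incomplete votes~\cite{ik}. We know of no earlier study of them for Young elections on restricted domains (see~\cite{elp} for a survey). Our quantitative bounds rest on an algorithm of Eisenbrand and Weismantel~\cite{ew} and a lower bound of Knop, Pilipczuk, and Wrochna~\cite{kpw} for integer programs with few constraints. What we add is that the place of a candidate plays the role of the number of constraints, however many candidates there are.

\section{Preliminaries}\label{sec:prelim}

An election $(C,V)$ has $m\ge2$ candidates and $n$ voters, each of whom states a weak order over $C$. For $W\subseteq V$, the \emph{margin} of $a$ over $b$ in $W$ is the number of voters in $W$ who strictly prefer $a$ to $b$ minus the number who strictly prefer $b$ to $a$. If it is positive, $a$ \emph{beats} $b$ in $W$. A candidate whom nobody beats in $W$ is a \emph{weak Condorcet winner} of $W$. In particular, every candidate is a weak Condorcet winner of the empty set.

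The \emph{Young score} $Y(c)$ is the largest size of a set $W\subseteq V$ of which $c$ is a weak Condorcet winner. We write $\delta(c)=n-Y(c)$ for the number of voters that have to be deleted. The \emph{place} of $c$ is
\[\place(c)=1+|\{c'\in C \mid Y(c')>Y(c)\}|.\]
Let $\sigma_1\ge\dots\ge\sigma_m$ be the Young scores, listed with multiplicity. Then $\place(c)\le k$ if and only if $Y(c)\ge\sigma_k$. A \emph{top-$k$ list} is a sequence of distinct candidates $c_1,\dots,c_k$ with $Y(c_j)=\sigma_j$ for all $j$.

\smallskip
\noindent{\bf Name:} YoungPlace

\noindent{\bf Given:} An election $(C,V)$, a candidate $p\in C$, and a positive integer $k\le m$.

\noindent{\bf Question:} Is $\place(p)\le k$?
\smallskip

A \emph{place function} is an integer-valued function $\kappa$, computable in time polynomial in $m$, with $1\le\kappa(m)<m$. YoungPlace$_\kappa$ is the restriction of the problem to $k=\kappa(m)$, and YoungPlace$_k$ is its restriction to a constant~$k$. All of these problems are in \thetatwo, the class of problems solvable in polynomial time with parallel queries to~\np, since one round of queries determines all scores.

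We call an election \emph{transitive} if ``beats in $W$'' is transitive for every $W\subseteq V$, and \emph{weakly Condorcet} if every $W\subseteq V$ has a weak Condorcet winner. Transitive elections are weakly Condorcet. In upper bounds for these classes, membership in the class is a promise on the input.

A \emph{dichotomous} vote approves some set of candidates, prefers them to the rest, and states no other strict preference. Let $s_W(c)$ be the number of voters in $W$ who approve $c$. The margin of $a$ over $b$ in $W$ is $s_W(a)-s_W(b)$, so dichotomous elections are transitive. The \emph{deficit} of $c$ is $\gamma(c)=\max_a s_V(a)-s_V(c)$. Deleting a voter changes each margin by at most one, so $\gamma(c)\le\delta(c)\le n$.

A \emph{multicover instance} $I$ consists of a set $E_I$ of elements, a list of $n_I$ subsets of $E_I$ (repetitions are allowed), and an integer demand $d(e)\ge0$ for each element. A \emph{cover} is a sublist in which each $e$ occurs at least $d(e)$ times, and $\opt(I)$ is the smallest size of a cover. Let $\deg(e)$ be the number of sets in the list that contain $e$. The instance is \emph{feasible} if $d(e)\le\deg(e)$ for all $e$. SetMulticover asks, given $I$ and $B$, whether $I$ has a cover of size at most $B$. A graph $G$ gives a feasible instance whose elements are the edges, each of demand one, with one set of incident edges for each vertex. Its optimum is the vertex cover number $\tau(G)$. We write $\alpha(G)$ for the independence number.

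ETH~\cite{ip} says that for some $c>0$, 3SAT with $N$ variables cannot be solved in time $O(2^{cn'})$, where $n'=N$. Logarithms are binary. We use four published results.

\begin{fact}[{\cite[Theorem 8]{ew}}]\label{f:ew}
An integer program $\max\{c^{T}x \mid Ax=b,\ 0\le x\le u\}$ with integer data and $A\in\{-1,0,1\}^{\rho\times\ell}$ can be solved in time $2^{O(\rho^2\log\rho)}$ times a polynomial in the input size.
\end{fact}

\begin{fact}[{\cite[Theorem 1]{kpw}}]\label{f:kpw}
Under ETH, no algorithm decides in time $2^{o(\rho\log\rho)}$ whether $Ax=b$ has a nonnegative integer solution, where $A\in\{0,1\}^{\rho\times\ell}$, $b\in\mathbb{N}^\rho$, and $\ell,\|b\|_\infty=O(\rho\log\rho)$.
\end{fact}

\begin{fact}[\cite{wag,sv}]\label{f:wag}
Given graphs $G$ and $H$ with equally many vertices, it is \thetatwo-complete to decide whether $\alpha(G)\ge\alpha(H)$, or equivalently whether $\tau(G)\le\tau(H)$.
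\end{fact}

\begin{fact}[\cite{ak}]\label{f:ak}
There is an $\varepsilon_0>0$ such that it is \np-hard to estimate $\tau(G)$ within $\pm\varepsilon_0\tau(G)$ for cubic graphs $G$.
\end{fact}

\section{Dichotomous Preferences}

The Young winners of a dichotomous election are its approval winners. The following example shows that we cannot find the top few places by looking only at the candidates with the most approvals.

\begin{example}\normalfont
Let $C=\{a,b,p\}\cup Q$, where $Q$ is any nonempty set of further candidates. Three voters approve $\{a,b\}\cup Q$. Four more voters approve $\{a\}$, $\{b\}$, $\{a,p\}$, and $\{b,p\}$, respectively. Then $a$ and $b$ have five approvals, the members of $Q$ have three, and $p$ has two. Deleting the first three voters makes $p$ a weak Condorcet winner, while a member of $Q$ needs all four other voters deleted. So $p$ is last by approvals and third in the Young ranking.
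\end{example}

\subsection{The Top of the Ranking}

For $T\subseteq C$ and $c\notin T$, let $Y_T(c)$ be the largest size of a set of voters in which no member of $T$ beats $c$. Clearly $Y_T(c)\ge Y(c)$. The inequality can be strict, but the next lemma shows that the two quantities have the same maximum. This lets us settle the candidates one at a time, much as Dijkstra's algorithm settles vertices.

\begin{lemma}\label{l:next}
Let $(C,V)$ be transitive and let $T\subsetneq C$. If $c\notin T$ and no member of $T$ beats $c$ in $W$, then $W$ has a weak Condorcet winner outside $T$. Consequently,
\[\max_{c\notin T}Y_T(c)=\max_{c\notin T}Y(c).\]
\end{lemma}

\begin{proofs}
``Beats in $W$'' is a strict partial order on a finite set. So either $c$ is unbeaten, or some unbeaten candidate $c'$ beats $c$. In the second case $c'\notin T$ by assumption. Taking $|W|=Y_T(c)$ shows that some candidate outside $T$ has Young score at least $Y_T(c)$, which gives the equality.
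\end{proofs}

Lemma~\ref{l:next} finds one candidate for the next place. For dichotomous preferences we can recognize all of them.

\begin{lemma}\label{l:ties}
Let $(C,V)$ be dichotomous, let $\sigma<n$ be the Young score of some candidate, and let $T=\{c\mid Y(c)>\sigma\}$. For every $p\notin T$, we have $Y(p)=\sigma$ if and only if $Y_T(p)=\sigma$.
\end{lemma}

\begin{proofs}
By Lemma~\ref{l:next}, $Y(c)\le Y_T(c)\le\sigma$ for all $c\notin T$. This proves one direction. For the other, let $|W|=\sigma$ and $s_W(p)\ge s_W(t)$ for all $t\in T$. Suppose that some candidate $c$ beats $p$ in $W$. Then $s_W(c)\ge s_W(t)+1$ for all $t\in T$, and in particular $c\notin T$. Since $\sigma<n$, we can add a voter to $W$, and afterwards still no member of $T$ beats $c$. Thus $Y_T(c)>\sigma$, a contradiction. So $p$ is a weak Condorcet winner of $W$.
\end{proofs}

\begin{theorem}\label{t:alg}\leavevmode
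\begin{enumerate}
\item For transitive elections, a top-$k$ list and the scores $\sigma_1,\dots,\sigma_k$ can be computed in time $2^{O(k^2\log k)}\poly(m,n)$.
\item For dichotomous preferences, YoungPlace can be solved in time $2^{O(k^2\log k)}\poly(m,n)$, and also in time $(k\gamma(p)+1)^k\poly(m,n)$. If the answer is yes, both algorithms also return $Y(p)$.
\end{enumerate}
\end{theorem}

\begin{proofs}
Let $c_1$ be a weak Condorcet winner of $V$, so that $\sigma_1=n$. Suppose we have a top-$j$ list with $j<k$, and let $T$ be the set of its members. For each $c\notin T$ we compute $Y_T(c)$ and a set of voters that attains it. This is an integer program with a 0/1 variable for each voter. For each $t\in T$ it has one equation, which says that the margin of $c$ over $t$ equals a slack variable in $\{0,\dots,n\}$. So Fact~\ref{f:ew} applies with $\rho=j$. Let $W$ be the largest of the sets found. By Lemma~\ref{l:next}, $|W|=\sigma_{j+1}$ and $W$ has a weak Condorcet winner outside $T$. We append that winner to the list. This proves part~1.

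Now let the election be dichotomous. If $\gamma(p)=0$, accept with score $n$. Otherwise build a top-$k$ list, and accept as soon as $p$ enters it. If $p$ never does, then $Y(p)\le\sigma_k$ and we have to test for equality. If $\sigma_k=n$, reject. If $\sigma_k<n$, apply Lemma~\ref{l:ties} with $\sigma=\sigma_k$. The set $T$ of that lemma consists of the listed candidates with score above $\sigma_k$, so one more integer program suffices. This gives the first time bound.

For the second bound we compute $Y_T(c)$ differently. Deleting a voter who approves $c$ never increases a margin of $c$. So $n-Y_T(c)$ is the optimum of the following multicover instance $I(c,T)$. The elements are the members of $T$, and $t$ has demand $\max(0,s_V(t)-s_V(c))$. Each voter who does not approve $c$ contributes the set of members of $T$ that this voter approves. The instance is feasible and all demands are at most $\gamma(c)$. Dynamic programming over the sets, with the vector of unmet demands as the state, solves it in time $(\gamma(c)+1)^{|T|}\poly(m,n)$.

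The optimum is at least the largest demand and at most the sum of the demands. Since $c_1\in T$, it lies between $\gamma(c)$ and $k\gamma(c)$. As long as $p\notin T$, a candidate $c$ with $\gamma(c)>k\gamma(p)$ therefore has $Y_T(c)<Y_T(p)$ and can be skipped. All remaining instances are solved within the stated time.
\end{proofs}

\begin{corollary}\label{c:easy}
For dichotomous preferences and a place function $\kappa$, YoungPlace$_\kappa$ is in~\p\ in each of the following cases.
\begin{enumerate}
\item $\kappa(m)=O(\sqrt{\log m/\log\log m})$.
\item $\kappa(m)=O(\log m/\log\log m)$, and the inputs satisfy $\gamma(p)\le\log^c m$ for a fixed constant $c$. This includes all elections with at most $\log^c m$ voters.
\end{enumerate}
\end{corollary}

\subsection{The Rest of the Ranking}

All lower bounds in this section come from one construction. Like the reduction for the ranking problem in~\cite{fh}, it puts two instances into one election. Here we also need arbitrary demands, and we need to control the place of every candidate.

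\begin{lemma}\label{l:con}
Let $I$ and $J$ be feasible multicover instances with disjoint element sets and $r$ elements in total. Let $g\ge1$ be an upper bound on all demands, and let $m\ge r+3$. In time polynomial in $m$, $g$, $n_I$, and $n_J$, we can construct a dichotomous election with $2n_I+2n_J+4g+r$ voters and $m$ candidates, namely $e_0,\dots,e_r$, $p$, and the members of a nonempty set $Q$, such that
\begin{align*}
\delta(e_j)&=j &&\text{for } 0\le j\le r,\\
\delta(p)&=r+g+\opt(I),\\
\delta(q)&=r+g+\opt(J) &&\text{for } q\in Q.
\end{align*}
In particular, $\place(p)=r+2$ if $\opt(I)\le\opt(J)$, and $\place(p)=m$ otherwise.
\end{lemma}

\begin{proofs}
Let $e_1,\dots,e_r$ be the elements, let $e_0$ be a new candidate, and let $|Q|=m-r-2$. Put $P_I=\{p\}$ and $P_J=Q$. For each $X\in\{I,J\}$ we have the following voters.
\begin{description}
\item[Type I] For each set in the list of $X$, one voter who approves exactly that set.
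\item[Type II] For $1\le i\le n_X$, one voter who approves all candidates except the elements $e\in E_X$ with $i\le\deg(e)-d(e)$.
\item[Type III] For $1\le i\le g$, one voter who approves all candidates except the members of $P_X$ and the elements $e\in E_X$ with $i\le d(e)$.
\end{description}
There are $r$ further voters, who belong to neither instance.
\begin{description}
\item[Type IV] For $1\le i\le r$, one voter who approves exactly $e_0,\dots,e_{i-1}$.
\end{description}

The Type I and II voters of $X$ give $n_X+d(e)$ approvals to each $e\in E_X$ and $n_X$ approvals to every other candidate. Together with the Type III voters of $X$, they give $n_X$ approvals to each member of $P_X$ and $n_X+g$ approvals to every other candidate. So, with $S=n_I+n_J+2g$, candidate $e_j$ has $S+r-j$ approvals in total, while $p$ and the members of $Q$ have $S-g$.

It follows that $\delta(e_j)\ge\gamma(e_j)=j$. If we delete the first $j$ voters of Type IV, then $e_j$ keeps its $S+r-j$ approvals and nobody has more. So $\delta(e_j)=j$.

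Now consider $p$. Every voter who approves $p$ also approves $e_0$. To make $p$ a weak Condorcet winner, we must therefore delete every voter who approves $e_0$ and not $p$. These are the $r$ voters of Type IV and the $g$ Type III voters of $I$. Among the voters that remain, each $e\in E_I$ has exactly $d(e)$ more approvals than $p$, and no other candidate has more approvals than $p$. The only remaining voters who approve such an $e$ and do not approve $p$ are the Type I voters of $I$ whose sets contain $e$. So the further deletions must include the Type I voters of a cover of $I$. Deleting these voters also suffices, since none of them approves $p$. Hence $\delta(p)=r+g+\opt(I)$.

The members of $Q$ are tied with each other in every vote, so the same argument with $I$ and $J$ exchanged gives the value of $\delta(q)$.
\end{proofs}

We can now prove the main result. Part~2 matches part~2 of Corollary~\ref{c:easy}. Part~1 shows that the hardness is not caused by ties in the ranking.

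\begin{theorem}\label{t:eth}
Assume ETH. For dichotomous preferences, the following hold.
\begin{enumerate}
\item YoungPlace cannot be solved in time $2^{o(k\log k)}\poly(m,n)$, even if $n=O(k^4)$ and all Young scores are distinct.
\item If $\kappa$ is a place function with $\kappa(m)=\omega(\log m/\log\log m)$, then YoungPlace$_\kappa$ is not in~\p. This holds even if $n\le\log^4m$, and even under the promise that $\place(p)\le\kappa(m)$ or $\place(p)=m$.
\end{enumerate}
\end{theorem}

\begin{proofs}
Take a system $Ax=b$ with $\rho$ rows and $\ell$ columns as in Fact~\ref{f:kpw}. We may assume that $\rho$ is larger than any given constant and that $B=\|b\|_1$ is positive. In a solution, the variables of the nonzero columns add up to at most $B$. So, after we append a zero column, the system is solvable if and only if $b$ is a sum of exactly $B$ columns, with repetition.

We turn equations into covering constraints by adding complementary elements, as Rohwedder and W\c{e}grzycki~\cite{rw} do. Instance $I_0$ has two elements $i$ and $\bar\imath$ for each row $i$, with demands $b_i$ and $B-b_i$. For each column $a$ it has $B$ copies of the set
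\[\{i\mid a_i=1\}\cup\{\bar\imath\mid a_i=0\}.\]
It also has $B$ copies of each singleton, which makes it feasible.

No set contains both $i$ and $\bar\imath$, and their demands add up to $B$. So $\opt(I_0)\ge B$. In a cover of size exactly $B$, every set contains one of $i$ and $\bar\imath$ for every $i$, and all demands are met with equality. Since $\rho\ge2$, such a cover uses no singletons, and its columns add up to $b$. Conversely, $B$ columns that add up to $b$ give a cover. Thus $\opt(I_0)=B$ if and only if the system is solvable.

Let $I$ be the disjoint union of two copies of $I_0$. Let $J$ have one element, of demand $2B+1$, and $2B+1$ copies of the set containing it. Then $\opt(J)=2B+1$, while $\opt(I)=2B$ if the system is solvable and $\opt(I)\ge2B+2$ if it is not. Apply Lemma~\ref{l:con} with $r=4\rho+1$, $g=2B+1$, and any $m\ge4\rho+4$. Then $\place(p)=4\rho+3$ if the system is solvable, and $\place(p)=m$ otherwise. The number of voters is $O((\ell+\rho)B)=O(\rho^3\log^2\rho)$, which is at most $\rho^4$ for large $\rho$.

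For part~1, take $k=4\rho+3$ and $m=k+1$. Then $|Q|=1$ and all scores are distinct. An algorithm with the stated running time would contradict Fact~\ref{f:kpw}.

For part~2, take the least $m\ge2^\rho$ with $\kappa(m)\ge4\rho+3$. It can be found in time polynomial in $m$ by trying the values in order. We have $m>\kappa(m)\ge4\rho+3$ and $n\le\rho^4\le\log^4m$. Moreover, $\place(p)\le\kappa(m)$ if and only if the system is solvable. It remains to bound $m$. Fix $\varepsilon>0$ and let $m'=\lceil2^{\varepsilon\rho\log\rho}\rceil$. For all large $\rho$ we have $m'\ge2^\rho$ and $\log m'/\log\log m'\ge\varepsilon\rho/2$. By the assumption on $\kappa$, this gives $\kappa(m')\ge4\rho+3$ for all large $\rho$, and so $m\le m'$. Hence $m=2^{o(\rho\log\rho)}$, and a polynomial-time algorithm would again contradict Fact~\ref{f:kpw}.
\end{proofs}

If $\kappa$ is as in part~2 and is also polylogarithmic, then Theorem~\ref{t:alg} solves YoungPlace$_\kappa$ in quasipolynomial time. Under ETH, the problem is then neither in~\p\ nor \np-hard. Further down the ranking it becomes as hard as the loser problem.

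\begin{theorem}\label{t:theta}
Let $\varepsilon>0$ and let $\kappa$ be a place function with $\kappa(m)\ge m^\varepsilon$ for all large $m$. For dichotomous preferences, YoungPlace$_\kappa$ is \thetatwo-complete.
\end{theorem}

\begin{proofs}
Let $I$ and $J$ be the vertex cover instances of the graphs $G$ and $H$ of Fact~\ref{f:wag}, and let $r$ be the total number of edges. Choose $m$, polynomial in $r$, so large that $\kappa(m)\ge r+2$, and apply Lemma~\ref{l:con} with $g=1$. Since $r+2\le\kappa(m)<m$, we have $\place(p)\le\kappa(m)$ if and only if $\tau(G)\le\tau(H)$.
\end{proofs}

When the deficit of $p$ is unrestricted, there is a gap between Corollary~\ref{c:easy} and Theorem~\ref{t:eth}. The next theorem shows that this gap is entirely a matter of set multicover.

\begin{theorem}\label{t:equiv}
For dichotomous preferences, YoungPlace can be solved in polynomial time with queries to SetMulticover that have fewer than $k$ elements. Conversely, SetMulticover with $r'$ elements polynomial-time many-one reduces to YoungPlace with $k=r'+3$.
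\end{theorem}

\begin{proofs}
The algorithm of Theorem~\ref{t:alg} only needs optimal covers of instances $I(c,T)$ with $|T|<k$. These can be found with decision queries, by first finding the optimum and then fixing one set at a time. For the converse, let $(I,B)$ be given. Trivial cases aside, $I$ is feasible and $1\le B\le n_I$. Let $J$ have one element, of demand $B$, and $B$ sets containing it. Apply Lemma~\ref{l:con} with $r=r'+1$, $g=n_I$, and $m=r+3$.
\end{proofs}

\subsection{Approximate Scores}

The place of a candidate also governs how well the score can be estimated. The estimate below is the linear programming relaxation of the Young score, which Rothe, Spakowski, and Vogel~\cite{rsv} use for the homogeneous variant of the system.

\begin{theorem}
For dichotomous preferences, $Y(p)$ can be estimated in polynomial time with additive error at most $\place(p)-1$. There is an $\varepsilon>0$ such that no polynomial-time algorithm achieves additive error $\varepsilon\cdot\place(p)$, unless $\p=\np$.
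\end{theorem}

\begin{proofs}
Let $\delta^*$ be the optimum of the relaxation of $I(p,C-\{p\})$ in which each set has a weight in $[0,1]$. We output $n-\delta^*$. Clearly $\delta^*\le\delta(p)$. Let $T$ be the set of candidates with a higher score than $p$. By Lemma~\ref{l:next}, $Y_T(p)=Y(p)$, and so $\opt(I(p,T))=\delta(p)$. The relaxation of $I(p,T)$ has optimum at most $\delta^*$, and an optimal vertex has at most $|T|$ fractional weights. Rounding them up gives a cover. Hence $\delta(p)\le\delta^*+|T|=\delta^*+\place(p)-1$.

For the lower bound, let $G$ be a cubic graph with edge set $E$. Apply Lemma~\ref{l:con} with $g=1$ and $m=r+3$ to two disjoint copies of its vertex cover instance. Then $\delta(p)=r+1+\tau(G)$. Since $|E|\le3\tau(G)$, we have $\place(p)=2|E|+2\le8\tau(G)$. By Fact~\ref{f:ak}, we can take $\varepsilon=\varepsilon_0/8$.
\end{proofs}

\section{Group-Separable Preferences}

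Part~1 of Theorem~\ref{t:alg} needs only transitivity, while Lemma~\ref{l:ties} uses approval counts. We now show that transitivity is not enough for part~2, even when $k=2$.

Fix an order $c_1,\dots,c_m$ of the candidates. For $X\subseteq\{c_1,\dots,c_{m-1}\}$, the vote that \emph{supports} $X$ is the following total order: first the members of $X$ by increasing index, then $c_m$, and then the other candidates by decreasing index. These votes form the caterpillar case of Inada's group-separable preferences~\cite{ina}, which is used for hardness proofs in~\cite{fko}.

For $i<j$, such a vote prefers $c_i$ to $c_j$ if and only if it supports $c_i$. So in any set $W$ of voters, $c_i$ has the same margin $\mu_W(c_i)$ over all later candidates, namely the number of its supporters minus the number of other voters. This implies that the election is transitive. To see this, suppose $x$ beats $y$ and $y$ beats $z$. Then $y$ is not the earliest of the three. If $x$ is the earliest, it beats both of the others. If $z$ is the earliest, both of the others beat it. In either case $x$ beats $z$.

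\begin{theorem}\label{t:gs}
For each fixed $k\ge2$, YoungPlace$_k$ for transitive elections is \np-complete. It is \np-hard already for caterpillar group-separable preferences.
\end{theorem}

\begin{proofs}
For the upper bound, compute $\sigma_k$ by Theorem~\ref{t:alg} and guess a set of at least $\sigma_k$ voters of which $p$ is a weak Condorcet winner.

For hardness we reduce from Vertex Cover. Let $G$ have $\nu$ vertices and edge set $E$. By adding a disjoint edge if necessary, we may assume that the question is whether $\tau(G)\le2h$, where $2\le2h\le\nu$. The candidates are, in this order, a set $Z$ of $k-2$ candidates, a candidate $t$, the edges, and $p$. There are $2\nu$ voters.
\begin{description}
\item[Type I] For each vertex $v$, one voter who supports $Z\cup\{t\}\cup\{e\in E\mid v\in e\}$.
\item[Type II] $h$ voters who support $\{t\}$.
\item[Type III] $\nu-h-1$ voters who support $E$.
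\item[Type IV] One voter who supports the empty set.
\end{description}
We have $\mu_V(z)=0$ for $z\in Z$, $\mu_V(t)=2h$, and $\mu_V(e)=2-2h$ for $e\in E$. So the $k-1$ members of $Z\cup\{t\}$ are weak Condorcet winners of $V$, and every candidate $c$ after $t$ has $\delta(c)\ge2h$.

Let $W$ be obtained by deleting any $2h$ voters of Type I. Then $\mu_W\le0$ on $Z\cup\{t\}$. The first edge $e$ with $\mu_W(e)\ge0$, or $p$ if there is no such edge, is a weak Condorcet winner of $W$. Thus $\sigma_k=2\nu-2h$, and $\place(p)\le k$ if and only if $\delta(p)=2h$.

If $2h$ deletions make $p$ a weak Condorcet winner, then all deleted voters support $t$, so they have Type I or II. Whenever we delete $2h$ voters of these types, of whom $j$ correspond to endpoints of $e$, the margin of $e$ over $p$ becomes
\[(2-2h)-j+(2h-j)=2-2j.\]
This is at most zero if and only if $j\ge1$. So the deleted Type I voters form a vertex cover. Conversely, a vertex cover of size at most $2h$ extends to one of size exactly $2h$, and deleting its voters makes $p$ a weak Condorcet winner. Hence $\place(p)\le k$ if and only if $\tau(G)\le2h$.
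\end{proofs}

\section{Two-Favorite Preferences}

Finally, we drop transitivity and require only that every set of voters has a weak Condorcet winner. For total orders this still makes the second score easy.

\begin{theorem}
For weakly Condorcet elections with total order votes, $\sigma_2$ can be computed in polynomial time, and YoungPlace$_2$ is \np-complete.
\end{theorem}

\begin{proofs}
Let $t$ be a weak Condorcet winner of $V$. Let $D\ge0$ be its smallest margin over another candidate, and let $c$ be a candidate that attains it. Every candidate other than $t$ needs at least $D$ deletions. We show that $D$ deletions suffice for one of them.

Delete $D$ voters who prefer $t$ to $c$. In the resulting set $W$ these two candidates tie, so $|W|$ is even. If $W$ is empty, we are done. Otherwise delete one more voter who prefers $t$ to $c$. The set that remains has a weak Condorcet winner $c'$, and $c'\ne t$ because $c$ now beats $t$. That set has odd size, so all margins of $c'$ are at least one. Hence $c'$ is also a weak Condorcet winner of $W$.

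So $\sigma_2=n-D$. Membership in \np\ follows as in Theorem~\ref{t:gs}, which also gives the hardness.
\end{proofs}

This does not extend to the third score. Call an election with total order votes \emph{two-favorite} if there are candidates $a$ and $b$ such that every voter ranks $a$ or $b$ first. Such an election is weakly Condorcet, since in every set of voters one of $a$ and $b$ is ranked first by at least half.

\begin{theorem}
For each fixed $k\ge3$ and two-favorite preferences, YoungPlace$_k$ is \thetatwo-complete and computing $\sigma_k$ is \np-hard.
\end{theorem}

\begin{proofs}
Let $G$ and $H$ be as in Fact~\ref{f:wag}, both on the vertex set $\{1,\dots,\nu\}$. By adding a disjoint edge to each, we may assume that $\alpha(G),\alpha(H)<\nu$.

The candidates are divided into disjoint blocks. Block $K_G$ consists of $p$ and $2\nu$ copies $e^1,\dots,e^{2\nu}$ of each edge $e$ of $G$. Block $K_H$ consists of $q$ and $2\nu$ copies of each edge of $H$. There are also $k-1$ blocks of one candidate each, two of which are $\{a\}$ and $\{b\}$. Fix an order of the blocks that starts with $\{a\}$ and ends with $\{b\}$.

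There are $2\nu$ voters. Following Rothe, Spakowski, and Vogel~\cite{rsv}, we let voter $i$ rank the copies of each edge consecutively, in the cyclic order $e^i>e^{i+1}>\dots>e^{i-1}$ (indices modulo $2\nu$). The votes also satisfy the following conditions and are otherwise arbitrary.
\begin{description}
\item[Type I] For $1\le i\le\nu$, voter $i$ ranks the blocks in the fixed order. Within $K_G$, the candidates above $p$ are exactly the copies of the edges that contain vertex $i$. The same holds for $q$ within $K_H$.
\item[Type II] For $\nu<i<2\nu$, voter $i$ ranks the blocks in reverse order, with $p$ last in $K_G$ and $q$ last in $K_H$.
\item[Type III] Voter $2\nu$ ranks the blocks in reverse order, with $p$ first in $K_G$ and $q$ first in $K_H$.
\end{description}
This is a two-favorite election. Call a set of voters \emph{balanced} if exactly half of its members have Type I. In a balanced set, any two candidates from different blocks tie. Since $V$ is balanced, the $k-1$ candidates who form blocks by themselves have score $2\nu$. Every voter except voter $j$ prefers $e^{j-1}$ to $e^j$, so every copy of an edge has score at most~2.

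Suppose $p$ is a weak Condorcet winner of a nonempty set $W$. Since neither $a$ nor $b$ beats $p$, the set is balanced. Let $|W|=2s$. At least $s-1$ voters in $W$ have Type II, and they prefer all copies of edges of $G$ to $p$. So each such copy is preferred to $p$ by at most one Type I voter in $W$. In other words, the $s$ Type I voters in $W$ form an independent set of $G$.

Conversely, take the voters of an independent set of size $s\ge1$, any $s-1$ voters of Type II, and the voter of Type III. This set is balanced, and each candidate in $K_G$ is preferred to $p$ by at most $s$ of its members. So $p$ is a weak Condorcet winner of this set.

Hence $Y(p)=2\alpha(G)$, and in the same way $Y(q)=2\alpha(H)$. Both scores are at least 2 and less than $2\nu$. It follows that $\place(p)\le k$ if and only if $\alpha(G)\ge\alpha(H)$. If $H$ is a copy of $G$, then $\sigma_k=2\alpha(G)$, which proves the second claim.
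\end{proofs}

\section{Future Work}

We have located the threshold for dichotomous preferences exactly only when the deficit of the candidate is polylogarithmic. By Theorem~\ref{t:equiv}, an algorithm for SetMulticover with $r$ elements that runs in time $2^{O(r\log r)}$ times a polynomial would remove this restriction and show that Theorem~\ref{t:eth} is tight for all dichotomous elections. Rohwedder and W\c{e}grzycki~\cite{rw} relate the complexity of SetMulticover to several other problems.

Our algorithm relies on the fact that deleting voters preserves transitivity. The swaps that define Dodgson scores do not preserve it, and so a different idea would be needed to determine how much of the Dodgson ranking of a transitive election is easy.

\end{document}
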